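# Liminf and Limsup Value Functions as Limits of Random-Horizon Values: An Interchange Principle for Concave Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When sums of returns need not converge, the value function is defined by taking their liminf or limsup and then maximizing. We ask whether these two operations can be interchanged. For concave problems with compact constraints and upper semicontinuous returns, they can, provided that the finite horizon is random and increasingly diffuse. For liminf this follows from a minimax argument. For limsup we also assume that the state has bounded dimension at infinitely many dates and that gains over intervals of time are uniformly bounded above. Neither assumption can be dropped, and the one on dimension is exact. Under the same assumptions we obtain a convergent form of value iteration for the limsup value, and random-horizon characterizations of the optimality criteria of Gale and Brock.

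**Keywords:** Dynamic programming, value function, random horizon, overtaking, shadowing.

**JEL Classification:** C61

## 1 Introduction

The objective in an infinite-horizon problem is a series, and this series may oscillate. Kamihigashi and Le Van (2015) handle this by applying an operator L, either liminf or limsup, to the partial sums before maximizing. They prove that a solution of the Bellman equation is the resulting value function if and only if it satisfies two conditions on infinite paths, which take the same form for both choices of L. They also show that the two choices can give different value functions.

What one can solve directly, however, is a finite-horizon problem, in which maximization comes first. This suggests two questions:

A. Can the supremum and L be interchanged, so that the value function is a lower or upper limit of finite-horizon values?

B. Does the answer depend on the choice of L?

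With a known horizon the answer to Question A is no, since the planner exploits the terminal date. We therefore let the horizon be random, as in Yaari (1965), and spread it over more and more widely separated dates. For a single path this changes neither the liminf nor the limsup.

Consider a concave problem with compact constraints and upper semicontinuous returns. For liminf, the interchange is then valid by a standard minimax argument (Fan, 1953). For limsup no such argument is available, because the objective is not concave, and the interchange can fail. Our main result is that it holds if two further conditions are met: the gain over any interval of time is uniformly bounded above, and the dimension of the state does not tend to infinity. If the dimension may tend to infinity, however slowly, there is a counterexample. Thus the two operators behave alike in finite dimensions, but for different reasons. No discounting, strict concavity, stationarity, or interiority is needed.

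Existing convergence results concern other situations. Kamihigashi (2014) and Kamihigashi and Yao (2015) show that value iteration converges from a suitable initial function satisfying transversality-type conditions; the necessity of a terminal condition is studied by Wiszniewska-Matyszkiel and Singh (2021). Dmitruk and Kuz'kina (2005) and Besov (2018), working in continuous time, require the gains over remote intervals to be asymptotically nonpositive, uniformly over paths. This forces every sum to have a limit, so that L plays no role. We only require these gains to be bounded. Uniformly distributed horizons are used by Mair et al. (2025), and general weights by Renault (2014) for long-run averages. In our setting no fixed sequence of horizons works for all problems (Subsection 4.3).

The closest result for limsup that we know of is that of Dubins, Maitra, Purves, and Sudderth (1989), who obtain the value of a gambling problem by iterating a stopping operator transfinitely. Under our assumptions the corresponding iteration reaches the value after $\omega^2$ steps, whatever the dimension, and fewer steps may not suffice.

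The proof rests on a shadowing lemma for convex systems. Repairing an infeasible plan by mixing in a little of a feasible one is an old device (Gale, 1967). We use it without an interior point, by measuring errors at each date relative to the set of states possible at that date. We combine it with Ramsey's theorem in the manner of Büchi (1962). An early example of bounded dimension alone imposing asymptotic structure is Blackwell's (1945) theorem on nonhomogeneous Markov chains.

## 2 An Interchange Principle

We use the framework of Kamihigashi and Le Van (2015). A problem consists of a set $X$, a nonempty-valued correspondence $\Gamma$ on $X$ with graph $D$, a return function $u:D\to[-\infty,\infty)$, and a discount factor $\beta>0$. The date may be a component of the state, so nonstationary problems are included.

Let $\Pi(x_0)$ be the set of paths $\mathbf x=\{x_t\}_{t=0}^\infty$ that start at $x_0$ and satisfy $x_{t+1}\in\Gamma(x_t)$ for all $t$. Put $S_0=0$ and
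$$S_T(\mathbf x)=\sum_{t=0}^{T-1}\beta^tu(x_t,x_{t+1}),\qquad v^*(x_0)=\sup_{\mathbf x\in\Pi(x_0)}\ \mathop{\mathrm L}_{T\uparrow\infty}S_T(\mathbf x).\tag{1}$$
We write $\underline v^*$ for $v^*$ when $\mathrm L=\liminf$, and $\overline v^*$ when $\mathrm L=\limsup$.

A *horizon* is a probability measure $\theta$ on $\mathbb N=\{1,2,\dots\}$ with finite support. Define
$$S_\theta(\mathbf x)=\sum_{T:\,\theta(T)>0}\theta(T)S_T(\mathbf x),\qquad v_\theta(x_0)=\sup_{\mathbf x\in\Pi(x_0)}S_\theta(\mathbf x).\tag{2}$$
This is an ordinary finite-horizon problem, in which the return at date $t$ has weight $\beta^t\theta(\{T:T>t\})$.

A *gauge* is a nondecreasing function $f:\mathbb N\to\mathbb N$ with $f(N)\ge N$ for all $N$. For a gauge $f$ and $\epsilon>0$, let
$$\Theta(f,\epsilon)=\{\theta:\ \forall N\in\mathbb N,\ \theta([N,f(N)])\le\epsilon\}.\tag{3}$$
We call dates $T_1<\dots<T_k$ *$f$-separated* if $T_{i+1}>f(T_i)$ for all $i<k$. The uniform distribution on such dates belongs to $\Theta(f,1/k)$. Hence the sets (3) are nonempty, and they shrink as $f$ increases and $\epsilon$ decreases. Limits *as the horizon becomes diffuse* are defined by
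$$\liminf_\theta h(\theta)=\sup_{f,\epsilon}\inf_{\theta\in\Theta(f,\epsilon)}h(\theta),\qquad \limsup_\theta h(\theta)=\inf_{f,\epsilon}\sup_{\theta\in\Theta(f,\epsilon)}h(\theta).\tag{4}$$

**Lemma 2.1.** *For any path $\mathbf x$, we have $\mathrm L_\theta\,S_\theta(\mathbf x)=\mathrm L_{T\uparrow\infty}\,S_T(\mathbf x)$. Consequently $v^*(x_0)\le \mathrm L_\theta\,v_\theta(x_0)$.*

*Proof.* If some return is $-\infty$, both sides are $-\infty$. Otherwise, by symmetry, it suffices to consider limsup. If $c<\limsup S_T$, then $S_T>c$ at arbitrarily many $f$-separated dates, so $\limsup_\theta S_\theta\ge c$. If $c>\limsup S_T$, choose $N$ with $S_T<c$ for $T>N$. When $f(1)\ge N$, each $\theta\in\Theta(f,\epsilon)$ satisfies $S_\theta\le c+\epsilon\max_{T\le N}|S_T-c|$. Thus $\limsup_\theta S_\theta\le c$. □

Question A asks whether the inequality in Lemma 2.1 is an equality. Fix $x_0$. Let $X_t$ be the set of states reachable from $x_0$ at date $t$, and let $D_t=\{(x,y)\in D:x\in X_t\}$.

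**Assumption 1.** $X$ is a subset of a Banach space. For each $t$, the set $D_t$ is compact and convex, and $u$ is concave and upper semicontinuous on $D_t$.

**Assumption 2.** There exists $C<\infty$ such that $S_T(\mathbf x)\le S_t(\mathbf x)+C$ for all $\mathbf x\in\Pi(x_0)$ and $0\le t\le T$.

**Assumption 3.** $\liminf_{t\uparrow\infty}\dim X_t<\infty$.

Here $\dim$ is affine dimension. Assumptions 1 and 3 hold at every $x_0$ if $X\subset\mathbb R^n$, $D$ is convex, $\Gamma$ is compact-valued and upper hemicontinuous, and $u$ is concave and upper semicontinuous. Assumption 2 allows the partial sums to oscillate forever or to diverge to $-\infty$. It implies that $v^*(x_0)\le C$.

The following is our main result.

**Theorem 1.** *(a) Under Assumption 1,*
$$\underline v^*(x_0)=\liminf_\theta v_\theta(x_0).\tag{5}$$
*(b) Under Assumptions 1–3,*
$$\overline v^*(x_0)=\limsup_\theta v_\theta(x_0).\tag{6}$$

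*Proof.* See Appendix A. □

The substance of part (b) is that a level which can be reached at any finite number of widely separated dates can almost be reached infinitely often.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $c\in\mathbb R$. Suppose that for every gauge $f$ and every $k$, there exist $\mathbf x\in\Pi(x_0)$ and $f$-separated dates $T_1<\dots<T_k$ with $S_{T_i}(\mathbf x)\ge c$ for all $i$. Then $\overline v^*(x_0)\ge c$.*

*Proof.* See Subsection 6.3. □

Compactness alone does not give this. The dates may all tend to infinity with $k$, and then a limit of the paths need not reach $c$ at any date. Indeed, the condition on dimension is exactly what is needed.

**Proposition 2.** *Let $\{n_t\}$ be a sequence in $\mathbb Z_+$. Equality (6) holds for every problem that satisfies Assumptions 1 and 2 and has $\dim X_t\le n_t$ for all $t$ if and only if $\liminf_{t\uparrow\infty}n_t<\infty$.*

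*Proof.* The "if" part is Theorem 1(b). For the "only if" part, see Subsection 5.1. □

## 3 Consequences

Throughout this section, Assumptions 1–3 hold at $x_0$. We begin with a test for whether the choice of L matters, which is immediate from Theorem 1.

**Corollary 1.** *We have $\underline v^*(x_0)=\overline v^*(x_0)$ if and only if $v_\theta(x_0)$ converges in $[-\infty,\infty)$ as the horizon becomes diffuse.*

For limsup, the gauges can be eliminated. Write $v_{T_1,\dots,T_k}$ for $v_\theta$ when $\theta$ is uniform on $T_1<\dots<T_k$.

**Corollary 2.** *We have*
$$\overline v^*(x_0)=\lim_{k\uparrow\infty}\ \limsup_{T_1\uparrow\infty}\cdots\limsup_{T_k\uparrow\infty}\ v_{T_1,\dots,T_k}(x_0).\tag{7}$$
*In particular, $\overline v^*$ is Borel measurable if $X\subset\mathbb R^n$, $\Gamma$ is compact-valued and upper hemicontinuous, $u$ is upper semicontinuous, and Assumptions 1 and 2 hold at every initial state.*

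*Proof.* Let $V_k$ be the $k$-fold upper limit in (7). If $c<\overline v^*(x_0)$, some path has $S_T>c$ at infinitely many dates. Restricting the $T_i$ to these dates gives $V_k\ge c$.

For any gauge $f$, the value $V_k$ is determined by $f$-separated dates. Hence $V_k\le\sup_{\theta\in\Theta(f,\epsilon)}v_\theta(x_0)$ whenever $k\ge1/\epsilon$, and (7) follows from (6). Under the additional hypotheses, each $v_\theta$ is upper semicontinuous by Berge's theorem, and (7) involves only countable limits. □

The limsup value can also be obtained by a form of value iteration. For $w:X\to[-\infty,\infty]$, define
$$(Aw)(x_0)=\sup_{\mathbf x\in\Pi(x_0)}\ \sup_{T\in\mathbb N}\ \bigl\{S_T(\mathbf x)+\beta^T\min\{w(x_T),0\}\bigr\}.\tag{8}$$
In terms of the Bellman operator $B$, this is $\sup_{T\in\mathbb N}B^T\min\{w,0\}$ whenever the iterates are defined. It is the analogue for sums of returns of the operator of Dubins et al. (1989). Let
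$$w_0=\infty,\qquad w_{k+1}=\inf_{n\in\mathbb N}A^nw_k.\tag{9}$$
Thus $w_k$ is stage $\omega k$ of the transfinite iteration of $A$.

**Proposition 3.** *We have $w_k(x_0)\downarrow\overline v^*(x_0)$ as $k\uparrow\infty$.*

*Proof.* See Appendix B. □

Subsection 4.3 shows that $w_k(x_0)$ can exceed $\overline v^*(x_0)$ for every $k$.

Finally, we consider the two classical criteria for comparing paths. Let $\mathbf x^*\in\Pi(x_0)$ have finite returns. It is *optimal* in the sense of Gale (1967) if
$$\forall\mathbf x\in\Pi(x_0),\qquad\limsup_{T\uparrow\infty}\,[S_T(\mathbf x)-S_T(\mathbf x^*)]\le0.\tag{10}$$
It is *weakly maximal* in the sense of Brock (1970) if (10) holds with liminf in place of limsup. Its *regret* under the horizon $\theta$ is
$$\rho_\theta=v_\theta(x_0)-S_\theta(\mathbf x^*)\ge0.$$

**Corollary 3.** *Suppose that $\inf_TS_T(\mathbf x^*)>-\infty$. Then $\mathbf x^*$ is optimal in the sense of Gale if and only if $\limsup_\theta\rho_\theta=0$. It is weakly maximal if and only if $\liminf_\theta\rho_\theta=0$.*

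*Proof.* Add the date to the state, and subtract $u(x_t^*,x_{t+1}^*)$ from the return at date $t$. Assumptions 1 and 3 are preserved. So is Assumption 2, since $\{S_T(\mathbf x^*)\}$ is bounded. In the new problem the value for the horizon $\theta$ is $\rho_\theta$. Gale optimality says that its limsup value is zero, and weak maximality says that its liminf value is zero. Now apply Theorem 1. □

Thus Gale's criterion requires small regret under *all* sufficiently diffuse horizons, while Brock's requires it under *some* arbitrarily diffuse horizons.

## 4 Examples Satisfying the Assumptions

### 4.1 Alternating Returns

In the example of Kamihigashi and Le Van (2015, Section 4.5), $\Gamma(x)=\{-x/\beta\}$ and $u(x,y)=x$. Then $S_T=x_0$ for odd $T$, and $S_T=0$ for even $T$. Hence $v_\theta(x_0)$ is $x_0$ times the probability of an odd horizon. Its lower and upper limits are $\min\{x_0,0\}$ and $\max\{x_0,0\}$, which are the two value functions they find.

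### 4.2 Optimal Growth without Discounting or Strict Concavity

Consider the model of Kamihigashi and Le Van (2015, Section 5.4), with strict concavity weakened to concavity. Thus $\beta=1$, the sets $X\subset\mathbb R^n_+$ and $D$ are compact and convex, disposal is free, and some $(x,y)\in D$ has $x\ll y$. The return is $u=F-\bar F$, where $F$ is continuous, concave, increasing in $x$, and decreasing in $y$, and $\bar F=\max\{F(x,x):(x,x)\in D\}$.

Applying the Kuhn–Tucker theorem to the maximization of $F$ subject to $y\ge x$ gives $p\ge0$ such that $u(x,y)\le p\cdot(x-y)$ on $D$. Hence $S_T-S_t\le p\cdot(x_t-x_T)$, which is bounded. All our assumptions therefore hold at every initial state, including those on the boundary of $X$.

### 4.3 Cake Eating with Repayment

Let $\beta=1$, and let $P\subset\mathbb Z_+$ be an infinite set with unbounded gaps. The state is $(t,y,d)\in\mathbb Z_+\times[0,1]^2$, and $x_0=(0,1,0)$. Primes denote next-period values. If $t\in P$, the planner chooses $d'\in[0,y]$, and $y'=y-d'$. Otherwise $(y',d')=(y,d)$. The return is $d'-d$, so whatever is gained at one date of $P$ is lost at the next.

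Assumptions 1–3 hold, and $S_T=d_T$. The amounts chosen at the dates of $P$ sum to at most one. Hence $S_T\to0$ on every path, and $\underline v^*(x_0)=\overline v^*(x_0)=0$.

If $p<p'$ are consecutive elements of $P$, then $v_\theta(x_0)\ge\theta((p,p'])$. Take any sequence of horizons $\theta^j$ with $\theta^j(T)\to0$ for each $T$. We can choose $P$ so sparse that a subsequence of the $\theta^j$ is asymptotically concentrated on single gaps. Then $\limsup_jv_{\theta^j}(x_0)=1$. Thus no fixed sequence of increasingly remote horizons can replace the limit in (6).

No finite $k$ suffices in (7), since the $k$-fold upper limit equals $1/k$. The same is true of (9). To see this, fix $h\in(0,1]$. We claim that
$$y\ge kh\quad\Longrightarrow\quad d+w_k(t,y,d)\ge h.\tag{11}$$
This is trivial for $k=0$. Assume it for $k$, and let $y\ge(k+1)h$ and $n\in\mathbb N$. Choose zero until a date of $P$ that is followed by a gap longer than $n$, and choose $h$ there. The next $n$ states have $d=h$ and a stock of at least $kh$. Applying (8) $n$ times gives $d+(A^nw_k)(t,y,d)\ge h$, which proves (11) for $k+1$. Taking $h=1/k$, we obtain $w_k(x_0)\ge1/k>\overline v^*(x_0)$.

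## 5 Examples Violating the Assumptions

In this section $\beta=1$. In Subsections 5.1–5.3 the state includes the date and a real number $d$, with $d_0=0$. The return is $d'-d$, so that $S_T=d_T$.

### 5.1 The Dimension Cannot Tend to Infinity

Suppose that $n_t\to\infty$. Choose dates $\tau_1<\tau_2<\cdots$ such that $n_t\ge2k+1$ for all $t>\tau_k$. The state is $(t,d,\lambda,y)$, where $\lambda,y\in\ell^1$ are initially zero.

At date $\tau_k$ the planner opens fund $k$ by choosing $\lambda_k\in[0,1-\sum_{j<k}\lambda_j]$, and the fund receives the balance $y_k=k\lambda_k$. The number $\lambda_k$ never changes afterwards. At each date the planner withdraws $h_j\in[0,\min\{\lambda_j,y_j\}]$ from each fund $j$ opened earlier, so that $y_j'=y_j-h_j$. We set $d'=\sum_jh_j$.

Each $D_t$ is a polytope, $\dim X_t\le n_t$, and $S_T\in[0,1]$. Thus Assumptions 1 and 2 hold.

On any path, the withdrawals from fund $j$ tend to zero and are bounded by $\lambda_j$. Since $\sum_j\lambda_j\le1$, dominated convergence gives $S_T\to0$. Hence $\overline v^*(x_0)=0$. But by choosing $\lambda_k=1$, the planner can have $S_T=1$ at any $k$ dates after $\tau_k+1$. Therefore $\limsup_\theta v_\theta(x_0)=1$. This completes the proof of Proposition 2.

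### 5.2 Convexity Cannot Be Dropped

Modify the preceding example so that at most one fund can ever be opened. If it is opened at date $t$, its balance is $t$, and at most one unit can be withdrawn per period. The state consists of the date, $d$, the balance, and an indicator of whether the fund has been opened.

All the assumptions hold except convexity of $D_t$. As before, $\overline v^*(x_0)=0$ and $\limsup_\theta v_\theta(x_0)=1$.

### 5.3 Assumption 2 Cannot Be Replaced with an Upper Bound on $S_T$

Consider the finite sequences $\sigma=(k,i_1,\dots,i_l)$ of positive integers with $0\le l\le k$. To each $\sigma$ assign nondegenerate closed intervals $J_\sigma\subset\operatorname{int}I_\sigma$, with $I_\sigma\subset[0,1]$, as follows. The intervals $I_{(k)}$ are pairwise disjoint. The intervals $I_{\sigma'}$ of the immediate extensions $\sigma'$ of $\sigma$ are pairwise disjoint subsets of $J_\sigma$. Then each point lies in only finitely many $I_\sigma$.

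Enumerate the sequences as $\sigma(1),\sigma(2),\dots$, and let
$$\phi_T(\xi)=-N_T\operatorname{dist}(\xi,J_{\sigma(T)}),$$
where $N_T$ is so large that $\phi_T\le-1$ outside $I_{\sigma(T)}$. The planner chooses $\xi\in[0,1]$ once and for all at date 0, and chooses $d_T\in[-N_T,\phi_T(\xi)]$ for each $T\in\mathbb N$. The state is $(t,\xi,d)$.

Assumptions 1 and 3 hold, and $S_T\le0$. Every path has $S_T\le-1$ eventually, so $\overline v^*(x_0)\le-1$.

Now fix a gauge $f$ and $k\in\mathbb N$. Every nonmaximal sequence has infinitely many immediate extensions. Hence there is a chain of $k$ sequences, beginning with $(k)$, whose dates are $f$-separated. Choosing $\xi$ in the last interval $J_\sigma$ of this chain allows $S_T=0$ at all $k$ dates. Thus $\limsup_\theta v_\theta(x_0)=0$.

### 5.4 Compactness Cannot Be Dropped

Let the planner choose $\xi\in(0,1]$ at date 0 and receive $-\xi$ in every period. All the assumptions hold except compactness. We have $v_\theta(x_0)=0$ for every $\theta$, but $v^*(x_0)=-\infty$ for both choices of L.

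## 6 Appendix A: Proof of Theorem 1

By Lemma 2.1, only the inequalities $\mathrm L_\theta\,v_\theta(x_0)\le v^*(x_0)$ need proof. Under Assumption 1, $\Pi(x_0)$ is convex and is compact in the product topology. Each $S_T$ is concave, upper semicontinuous, and bounded above on it.

### 6.1 The Lower Limit

**Lemma 6.1.** *Let Assumption 1 hold, and let $c>\underline v^*(x_0)$. For each $N$, there is a horizon $\theta$ supported on $[N,\infty)$ with $v_\theta(x_0)<c$.*

*Proof.* Choose $b\in(\underline v^*(x_0),c)$. The closed sets $\{S_T\ge b\}$, $T\ge N$, have empty intersection. By compactness, so do those with $T$ in some finite interval $I=\{N,\dots,N'\}$. Let
$$K=\{a\in\mathbb R^I:\ \exists\mathbf x\in\Pi(x_0),\ \forall T\in I,\ a_T\le S_T(\mathbf x)\}.$$
If $K$ is empty, then $S_{N'}\equiv-\infty$, and the point mass at $N'$ will do.

Otherwise $K$ is convex and disjoint from $\{a:\forall T\in I,\ a_T\ge b\}$. Separating these sets gives a probability $\theta'$ on $I$ with $S_{\theta'}(\mathbf x)\le b$ whenever $S_{N'}(\mathbf x)>-\infty$. Let $\theta$ be the mixture of $\theta'$ and the point mass at $N'$, with weight $\eta\in(0,1)$ on the latter. Paths with $S_{N'}=-\infty$ have $S_\theta=-\infty$. Hence $v_\theta(x_0)\le(1-\eta)b+\eta\sup S_{N'}$, which is less than $c$ for small $\eta$. □

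To prove part (a), let $c>\underline v^*(x_0)$, and fix $f$ and $k$. Use Lemma 6.1 to choose horizons $\theta^1,\dots,\theta^k$ with $v_{\theta^i}(x_0)<c$ such that the support of $\theta^{i+1}$ lies beyond $f(\max\operatorname{supp}\theta^i)$. An interval $[N,f(N)]$ meets at most one of these supports. Hence their average $\theta$ belongs to $\Theta(f,1/k)$, and
$$v_\theta(x_0)\le\frac1k\sum_{i=1}^kv_{\theta^i}(x_0)<c.$$
It follows that $\liminf_\theta v_\theta(x_0)\le c$, which proves (5).

### 6.2 Shadowing and Recurrence in Convex Systems

Let $E$ be a Banach space, let $z_0\in E$, and let $G_0,G_1,\dots$ be compact convex subsets of $E\times E$. Let $Z$ be the set of sequences $z$ starting at $z_0$ such that $(z_t,z_{t+1})\in G_t$ for all $t$. We call these sequences *trajectories*, and assume that there is at least one. The set $Z$ and its projections $Z_t=\{z_t:z\in Z\}$ are compact and convex.

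**Lemma 6.2.** *Let $y^0,y^1,\dots\in Z$, and let $0=r_0<r_1<\cdots$ be dates. Suppose that*
$$\forall j\in\mathbb N,\qquad y^j_{r_j}-y^{j-1}_{r_j}\in\delta_j(Z_{r_j}-Z_{r_j}),\tag{12}$$
*where $\delta_j>0$ and $\Delta=\sum_j\delta_j<\infty$. Put $y_t=y^j_t$ for $r_j\le t<r_{j+1}$. Then there exists $z\in Z$ such that*
$$\forall t\in\mathbb Z_+,\qquad z_t\in\frac{y_t+\Delta Z_t}{1+\Delta}.\tag{13}$$

*Proof.* By (12), there exist $\xi^j,\eta^j\in Z$ such that
$$y^j_{r_j}+\delta_j\eta^j_{r_j}=y^{j-1}_{r_j}+\delta_j\xi^j_{r_j}.\tag{14}$$
Let $e^j_t=\xi^j_t$ for $t<r_j$, and $e^j_t=\eta^j_t$ for $t\ge r_j$. Define
$$z_t=\frac{y_t+\sum_j\delta_je^j_t}{1+\Delta}.$$
The series converges since $Z_t$ is bounded. The sequence $z$ starts at $z_0$, and it satisfies (13) since $Z_t$ is closed and convex.

It remains to check that $(z_t,z_{t+1})\in G_t$. If $t+1$ is not one of the dates $r_j$, then $(y_t,y_{t+1})$ and all the pairs $(e^j_t,e^j_{t+1})$ lie in $G_t$. If $t+1=r_j$, the pairs $(e^i_t,e^i_{t+1})$ with $i\ne j$ lie in $G_t$, while (14) gives
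$$(y_t,y_{t+1})+\delta_j(e^j_t,e^j_{t+1})=(y^{j-1}_t,y^{j-1}_{t+1})+\delta_j(\xi^j_t,\xi^j_{t+1}).$$
Both pairs on the right lie in $G_t$. In either case $(z_t,z_{t+1})$ is a countable convex combination of points of $G_t$, and so belongs to $G_t$. □

The sets $Z_t$ may become very large or very thin as $t$ grows. The next lemma, which uses an Auerbach basis, puts them on a common scale. Let $Q=[-1,1]^n$, and let $|\cdot|$ be the $\ell^1$ norm on $\mathbb R^n$.

**Lemma 6.3.** *If $\dim Z_t\le n$, there is a continuous map $\pi_t:Z_t\to Q$ such that for all $p,p'\in Z_t$ and $\delta>0$,*
$$|\pi_t(p)-\pi_t(p')|\le\delta\quad\Longrightarrow\quad p-p'\in\delta(Z_t-Z_t).\tag{15}$$

*Proof.* The set $K=Z_t-Z_t$ is compact, convex, and symmetric. If $K=\{0\}$, take $\pi_t=0$. Otherwise choose a basis of its linear span, consisting of points of $K$, whose determinant has maximal absolute value. By Cramer's rule, every point of $K$ has all its coordinates in $[-1,1]$.

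Fix $p_0\in Z_t$, and let $\pi_t(p)$ be the coordinate vector of $p-p_0$, padded with zeros. A vector whose coordinates have $\ell^1$ norm at most $\delta$ lies in $\delta K$, since $K$ is convex, symmetric, and contains the basis. □

**Lemma 6.4.** *Suppose that $\liminf_t\dim Z_t<\infty$, and let $Y_t\subset Z_t$ be arbitrary sets. Suppose that for every gauge $f$ and every $k$, some trajectory satisfies $z_t\in Y_t$ at $k$ dates that are $f$-separated. Then for every $\Delta>0$, some trajectory satisfies*
$$z_t\in\frac{Y_t+\Delta Z_t}{1+\Delta}\quad\text{for infinitely many }t.\tag{16}$$

*Proof.* Choose $n\ge1$ and an infinite set $J\subset\mathbb N$ such that $\dim Z_t\le n$ for $t\in J$. For $z\in Z$ and $t\in J$, write $z[t]=\pi_t(z_t)$. For $s<t$ in $J$, define
$$R_{s,t}=\{(z[s],z[t]):z\in Z\}.$$
These are nonempty compact subsets of $Q\times Q$. We give $Q\times Q$ the maximum of the two $\ell^1$ distances. Its nonempty compact subsets then form a compact space under the Hausdorff distance.

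*Step 1: reference dates.* For each $i$, partition this space into finitely many sets of diameter at most $1/i$. Ramsey's theorem gives infinite sets $J\supset H_1\supset H_2\supset\cdots$ such that all $R_{s,t}$ with $s<t$ in $H_i$ lie in one cell of the $i$th partition. Choose $h_i\in H_i$ strictly increasing, and let $H=\{h_1,h_2,\dots\}$.

For each $\epsilon>0$ there is then $N(\epsilon)$ with the following property: any two of the sets $R_{s,t}$, with $s,t\in H$ and $N(\epsilon)\le s<t$, are within $\epsilon$ of each other.

*Step 2: approximate loops.* Define a gauge by $f(T)=\min\{r\in H:r>T\}$. Given $N$ and $\delta>0$, choose $m$ so large that among any $m$ points of $Q$, two are within $\delta$ of each other. Take $z\in Z$ with $z_{T_i}\in Y_{T_i}$ at $f$-separated dates $T_1<\dots<T_{N+m}$.

The dates $r_i=f(T_i)$ belong to $H$ and satisfy $r_i>T_i\ge i$, as well as $r_i<T_{i+1}$ for $i<N+m$. There exist $N<i<i'\le N+m$ with $|z[r_i]-z[r_{i'}]|\le\delta$. Note that $N<r_i<T_{i'}<r_{i'}$.

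Letting $N\uparrow\infty$ and $\delta\downarrow0$, we obtain trajectories $z^j$ and dates $a_j<p_j<b_j$ such that
$$a_j,b_j\in H,\qquad a_j\to\infty,\qquad z^j_{p_j}\in Y_{p_j},\qquad |z^j[a_j]-z^j[b_j]|\to0.$$
Put $\epsilon_j=2^{-j}\Delta/6$. Since $Q$ is compact, we may pass to a subsequence and relabel it so that, for some $q\in Q$ and all $j\in\mathbb N$,
$$N(\epsilon_j)\le a_j<b_j<a_{j+1},\qquad |z^j[a_j]-q|\le\epsilon_j,\qquad|z^j[b_j]-q|\le\epsilon_j.\tag{17}$$

*Step 3: connecting the loops.* The pair $(z^j[a_j],z^j[b_j])$ belongs to $R_{a_j,b_j}$. By Step 1, this set is within $\epsilon_j$ of $R_{b_j,a_{j+1}}$. Hence there exists $\tilde z^j\in Z$ such that
$$|\tilde z^j[b_j]-q|\le2\epsilon_j,\qquad|\tilde z^j[a_{j+1}]-q|\le2\epsilon_j.\tag{18}$$

Follow $z^1$ until date $b_1$, then $\tilde z^1$ until $a_2$, then $z^2$ until $b_2$, and so on. By (17), (18), and (15), the switches at $b_j$ and at $a_{j+1}$ both satisfy (12) with error $3\epsilon_j$. These errors sum to $6\sum_j\epsilon_j=\Delta$. The resulting sequence equals $z^j_{p_j}\in Y_{p_j}$ at each date $p_j$. Lemma 6.2 now gives (16). □

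### 6.3 The Upper Limit

*Proof of Proposition 1.* The hypothesis and Assumption 2 imply that $c\le C$. Put $m=c-C\le0$. We record accumulated returns in an additional state variable $s$. Let $z_0=(x_0,0)$ and
$$G_t=\bigl\{((x,s),(x',s')):\ (x,x')\in D_t,\ \ s,s'\in[m,C],\ \ s'\le s+\beta^tu(x,x')\bigr\}.$$
These sets are compact and convex by Assumption 1. Define $Z$ as in Subsection 6.2. If $\{(x_t,s_t)\}\in Z$, then $\mathbf x\in\Pi(x_0)$ and
$$\forall t\in\mathbb Z_+,\qquad S_t(\mathbf x)\ge s_t\ge m.\tag{19}$$

Conversely, suppose that $\mathbf x\in\Pi(x_0)$ and $S_T(\mathbf x)\ge c$. Assumption 2 gives $S_t(\mathbf x)\in[m,C]$ for $t\le T$. Thus $\{(x_t,S_t(\mathbf x))\}_{t=0}^T$ satisfies the constraints $G_0,\dots,G_{T-1}$. We call such a sequence a finite trajectory of length $T$.

Let $F$ be a finite set of dates. By compactness, if there are arbitrarily long finite trajectories with $s_t\ge c$ on $F$, then there is an element of $Z$ with this property. Since $\{1,\dots,T\}$ has finitely many subsets, there is a gauge $g$ for which the following holds. If $F\subset\{1,\dots,T\}$ and some finite trajectory of length greater than $g(T)$ has $s_t\ge c$ on $F$, then so does some element of $Z$.

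Given $f$ and $k$, apply the hypothesis of the proposition to the gauge $\max\{f,g\}$ and to $k+1$ dates. We obtain a finite trajectory of length $T_{k+1}>g(T_k)$ with $s_t\ge c$ at $T_1,\dots,T_k$. Hence some element of $Z$ has $s_t\ge c$ at these $k$ dates, which are $f$-separated. In particular, $Z$ is nonempty.

We have $\dim Z_t\le\dim X_t+1$. Thus Lemma 6.4 applies with $Y_t=\{(x,s)\in Z_t:s\ge c\}$. By (16) and (19), for each $\Delta>0$ there is a feasible path with
$$S_t\ge\frac{c+\Delta m}{1+\Delta}\quad\text{for infinitely many }t.$$
Letting $\Delta\downarrow0$ gives $\overline v^*(x_0)\ge c$. □

To prove part (b), take real numbers $c<c'<\limsup_\theta v_\theta(x_0)$. Then $c'<C$. Put $\alpha=(c'-c)/(C-c)>0$.

Given $f$ and $k$, choose $\theta\in\Theta(f,\alpha/k)$ and $\mathbf x\in\Pi(x_0)$ with $S_\theta(\mathbf x)>c'$. Let $M=\{T\in\operatorname{supp}\theta:S_T(\mathbf x)\ge c\}$. Since $S_T\le C$, we have
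$$c'<S_\theta(\mathbf x)\le c+(C-c)\theta(M),$$
so that $\theta(M)>\alpha$.

Let $T_1=\min M$, and let $T_{i+1}$ be the first element of $M$ beyond $f(T_i)$, for as long as one exists. The intervals $[T_i,f(T_i)]$ cover $M$, and each has probability at most $\alpha/k$. Hence there are at least $k$ of them.

The hypothesis of Proposition 1 therefore holds, and $\overline v^*(x_0)\ge c$. Since $c<\limsup_\theta v_\theta(x_0)$ was arbitrary, (6) follows.

## 7 Appendix B: Proof of Proposition 3

The operator $A$ is monotone, and $Aw_0\le w_0$. If $Aw_k\le w_k$, then $A^nw_k$ decreases to $w_{k+1}$. Also $Aw_{k+1}\le A^{n+1}w_k$ for all $n$, so $Aw_{k+1}\le w_{k+1}$. By induction, $\{w_k\}$ is decreasing.

Next, $\overline v^*\le A\overline v^*$ on $X$. Indeed, suppose that a path has $\limsup_TS_T>c$. At any date $T\in\mathbb N$ with $S_T>c$, we also have $S_T+\beta^T\overline v^*(x_T)>c$. Hence the expression maximized in (8) exceeds $c$. By monotonicity and induction, $\overline v^*\le w_k$ for all $k$.

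For the reverse inequality, let $c<\inf_kw_k(x_0)$. Suppose that a feasible path up to date $T$ satisfies $S_T>-\infty$ and $S_T+\beta^T(Aw)(x_T)>c$. By (8), it has an extension to some date $T'>T$ such that
$$S_{T'}>c,\qquad S_{T'}+\beta^{T'}w(x_{T'})>c.\tag{20}$$
Since $w_{j+1}\le A^nw_j$, we can apply this observation $n$ times. Thus a path with $S_T>-\infty$ and $S_T+\beta^Tw_{j+1}(x_T)>c$ has an extension satisfying (20) with $w=w_j$ and $T'\ge T+n$. Here $n$ is arbitrary.

Fix a gauge $f$ and $k\in\mathbb N$. Start at date 0, where $w_k(x_0)>c$, and extend the path $k$ times in this way. At each step after the first, choose $n$ larger than the value of $f$ at the current date. This produces $k$ dates that are $f$-separated and at which $S_T>c$. Since $\Gamma$ is nonempty-valued, the path extends to an element of $\Pi(x_0)$.

Proposition 1 now gives $\overline v^*(x_0)\ge c$. Hence $\inf_kw_k(x_0)\le\overline v^*(x_0)$. □
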